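\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\Pc{\mathcal{P}}
\def\X{\mathcal{X}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\KL{\mathrm{KL}}
\def\MV{\mathrm{MV}}
\def\MVbar{\overline{\mathrm{MV}}}
\def\Var{\mathrm{Var}}

\title{A Square-Root Law for Decision Variance\\ in Risk-Averse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the mean-variance of the reward is charged in every round, regret has two parts: the cost of suboptimal actions and the variance of the learner's own decisions. Existing distribution-dependent bounds charge both parts the same logarithmic factor, $\log T$ under bandit feedback and $\log K$ under full information. This paper shows that the unavoidable factor for the decision variance is the square root of these. For bandits with finitely supported rewards, a policy with regret $C\log T+(D+o(1))\sqrt{\log T}$ is constructed, where $C$ is the Lai--Robbins constant and $D$ is an explicit sum over the spacings of the sorted mean rewards. No policy with polylogarithmic regret guarantees improves on this expansion outside a null set of instances. Under full information, the optimal coefficient of $1/\Gamma^2$ for small gaps $\Gamma$ is $\Theta(\sqrt{\log K})$. It becomes $\Theta(\sqrt{\log(K/\Gamma)})$ if regret must also stay bounded when actions are tied.
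\end{abstract}

\noindent\textbf{Keywords:} Online Learning $\cdot$ Mean-Variance $\cdot$ Decision Variance $\cdot$ Second-Order Asymptotics

\section{Introduction}

\subsection{Risk-Neutral Online Learning}

A learner chooses one of $K$ actions in each of $T$ rounds and receives a reward drawn from the unknown distribution of that action. Under bandit feedback it observes only this reward. Under full information it observes the rewards of all actions.

When the objective is the expected reward, distribution-dependent regret is well understood. With bandit feedback the optimal regret is asymptotic to a known constant times $\log T$ \cite{LR,BK}, and the corrections to this term are at the scale $\log\log T$ \cite{HT,GMS}. With full information the optimal order is $\log K$ divided by the smallest gap \cite{MG}. In both cases regret depends on how often each action is played, and not on when it is played.

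\subsection{Risk-Averse Online Learning and Main Results}

Vakili, Boukouvalas and Zhao \cite{VBZ} proposed to charge the learner the mean-variance $\MV(X)=\sigma^2(X)-\lambda\mu(X)$ of its reward in each round. They showed that the regret of a policy $\pi$ is
\begin{equation}\label{eq:dec}
R_\pi(T)=\underbrace{\sum_{k=1}^K\Gamma_k\,\E[\tau_k]}_{G_\pi(T)}+\underbrace{\sum_{t=1}^T\Var(\mu_{\pi_t})}_{V_\pi(T)},
\end{equation}
where $\mu_k$, $\Gamma_k$ and $\tau_k$ are the mean, the mean-variance gap and the number of plays of action $k$. The second term is the \emph{decision variance}. It is small only if independent runs of the policy choose actions with similar means in the same rounds.

The distribution-dependent analysis in \cite{VBZ} concludes that the two terms have the same order, with the decision variance entering the leading constant. Its bounds on $V_\pi$ are of order at least $\log T$ for bandits. Under full information the bound is of order $K\log K/\Gamma^2$, where $\Gamma$ is the smallest gap. Its distribution-dependent lower bounds use $G_\pi$ alone. We determine how far the upper bounds can be improved.

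\paragraph{Bandit feedback.} For rewards on a finite set, the optimal regret at almost every instance is
\begin{equation}\label{eq:main}
\sum_{k\ne k^*}\frac{\Gamma_k}{I_k}\,\log T\;+\;\sqrt{\frac{\log T}{\pi}}\;\sum_{j=1}^{K-1}(\mu_{j+1}-\mu_j)^2\Bigg(\sum_{k\in A_j}\frac{v_k}{I_k^3}\Bigg)^{1/2}+\;o(\sqrt{\log T}),
\end{equation}
in the sense of Theorems~\ref{thm:lb} and~\ref{thm:ub}. Here $\pi=3.14\ldots$, the actions are sorted by their means, and $A_j$ is the set of actions that the cut between $j$ and $j+1$ separates from the optimal action $k^*$. The numbers $I_k$ and $v_k$ are the mean and variance of the log-likelihood ratio between action $k$ and the nearest distribution that would make it optimal.

Decision variance therefore does not affect the optimal leading constant. It creates a second-order term that is much larger than the risk-neutral correction. This term is not a sum over actions, because actions on the same side of $k^*$ can pool their fluctuations. To achieve it, our policy explores the actions in the order of their means, moving inward toward the best one.

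\paragraph{Full information.} For rewards in $[0,1]$ and a unique optimal action, we give a policy with regret $O(\log K/\Gamma+\sqrt{\log K}/\Gamma^2)$ at all times. We show that the factor $\sqrt{\log K}$ cannot be reduced. The experiments in \cite{VBZ} single out tied actions as a difficulty for their follow-the-leader policy. We show that bounded regret at ties is achievable, and that its price is to replace $K$ by $K/\Gamma$ (Theorems~\ref{thm:fulllb} and~\ref{thm:fullub}).

All our results are distribution-dependent. The worst-case statements of \cite{VBZ} are not used.

\subsection{Related Work}

Mean-variance bandits were studied in \cite{SLM,VZ} with the empirical variance of the realized rewards as the risk. That objective is unchanged when the rewards are reordered, so the scheduling question behind \eqref{eq:main} does not arise. To our knowledge, \cite{VBZ} has the best previous distribution-dependent bounds for \eqref{eq:dec}.

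Fan and Glynn \cite{FG} proved central limit theorems at scale $\sqrt{\log T}$ for the play counts of Gaussian UCB and Thompson sampling. Our upper bound contains a limit theorem of the same kind. Their results describe particular algorithms, whereas Theorem~\ref{thm:lb} applies to a whole class of policies and concerns the timing of the plays. Chen and Lu \cite{CL} established a worst-case trade-off between regret and the standard deviation of the play counts; see also \cite{WYZ}.

Replicable algorithms \cite{ILPS,EKKKMV} must repeat their decisions on fresh data when the two runs share a random seed. Komiyama et al.\ \cite{KIYK} showed that this requirement costs only a lower-order term in bandits, relative to an order-optimal $\log T$ term. In \eqref{eq:dec} no seed is shared, and internal randomness adds to the decision variance.

We use several ideas from earlier work. The principle that sensitivity to the instance forces variability between runs underlies the lower bounds in \cite{ILPS,CL}. The almost-everywhere form of Theorem~\ref{thm:lb} follows Le Cam's treatment of superefficiency \cite[Ch.~8]{vdV}. Our bandit policy builds on the four stages of double explore-then-commit \cite{JXXG}, to which we add the ordering and alignment of the tests. Our full information policy uses a deterministic version of the random thresholds of \cite{ILPS}.

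\section{Problem Formulation and Preliminaries}

Fix $\lambda\ge0$ and $K\ge2$. An instance $\F=(f_1,\dots,f_K)$ consists of reward distributions on $[0,1]$. The rewards $X_{k,t}\sim f_k$ are independent. Let $\mu_k$ be the mean of $f_k$, and put $m_k=\MV(f_k)$, $m_*=\min_km_k$ and $\Gamma_k=m_k-m_*$. We write
\[
\Gamma=\min\big(\{1\}\cup\{\Gamma_k:\Gamma_k>0\}\big),\qquad \Delta_{\max}=\max_k\mu_k-\min_k\mu_k,\qquad L=\log T,
\]
and assume $T\ge3$. A policy chooses $\pi_t\in[K]$ from past observations. It may be randomized and may depend on $T$. Its regret is $R_\pi(T)=\sum_{t\le T}\MV(X_{\pi_t,t})-Tm_*$. The law of total variance gives \eqref{eq:dec}, which is Lemma~2 of \cite{VBZ}.

\paragraph{The Bandit Model.} Under bandit feedback the rewards take values in a known finite set $\X\subset[0,1]$ of size $d\ge2$. Instances lie in $\Pc^K$, where $\Pc$ is the open simplex of distributions with full support on $\X$. ``Almost every'' refers to Lebesgue measure on $\Pc^K$. As usual, we let the $n$-th play of an action reveal the $n$-th entry of an i.i.d.\ stream belonging to that action. Define
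\[
I(f,m)=\min\{\KL(f,g):\ g\text{ a distribution on }\X,\ \MV(g)\le m\},
\]
with $\min\emptyset=\infty$.

An instance is \emph{regular} if its means are distinct, its optimal action $k^*$ is unique, and for each $k\ne k^*$ the minimum $I_k=I(f_k,m_*)$ is attained at a unique $g_k$. In that case put $z_k=\log(f_k/g_k)$ and $v_k=\Var_{f_k}(z_k)$. Both $I_k$ and $v_k$ are positive because $g_k\ne f_k$.

For the analysis only, label the actions so that $\mu_1<\dots<\mu_K$. For $j<K$ let $\delta_j=\mu_{j+1}-\mu_j$, and let $A_j$ be whichever of $\{1,\dots,j\}$ and $\{j+1,\dots,K\}$ does not contain $k^*$. With $\Phi$ the standard normal distribution function, let $\kappa=\int_{\mathbb R}\Phi(y)\Phi(-y)\,dy=1/\sqrt{3.14159\ldots}$. The constants in \eqref{eq:main} are
\[
C(\F)=\sum_{k\ne k^*}\frac{\Gamma_k}{I_k},\qquad D(\F)=\kappa\sum_{j=1}^{K-1}\delta_j^2s_j,\qquad\text{where } s_j^2=\sum_{k\in A_j}\frac{v_k}{I_k^3}.
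\]

\begin{lemma}\label{lem:reg}
Let $f_0,h\in\Pc$ and $m_0=\MV(h)<\MV(f_0)$.
\begin{enumerate}
\item[(a)] There is $B>0$ such that the following holds for all $(f,m)$ near $(f_0,m_0)$, every minimizer $g$ of $I(f,m)$ and every $\epsilon\in(0,1/B]$. We have $\min_xg(x)\ge1/B$, and some $g'\in\Pc$ satisfies $\MV(g')\le m-\epsilon$ and $\|\log(g'/g)\|_\infty\le B\epsilon$.
\item[(b)] Suppose the minimizer $g_0$ at $(f_0,m_0)$ is unique. As $(f,m)$ and $(f',m')$ tend to $(f_0,m_0)$, their minimizers tend to $g_0$, and
\[
I(f',m')-I(f,m)=\langle f'-f,\log(f_0/g_0)\rangle+o(\|f'-f\|)+O(|m'-m|).
\]
\end{enumerate}
Moreover, almost every instance is regular.
\end{lemma}
\noindent\emph{Proof.} See Appendix A.

\medskip
In particular, $I_k$, $C$ and $D$ are continuous on the set of regular instances.

\paragraph{Concentration Inequalities.} Let $\bar\mu$, $\MVbar$ and $\hat f_n$ be the sample mean, sample mean-variance and empirical distribution of $n$ draws from $f$. Put $\zeta=3+\lambda$. Hoeffding's inequality for the first two sample moments gives
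\begin{equation}\label{eq:hoef}
\Pr\big[\,|\bar\mu-\mu|\ge x\ \text{ or }\ |\MVbar-\MV(f)|\ge\zeta x\,\big]\le4e^{-2nx^2}.
\end{equation}
Changing one draw changes $\MVbar$ by at most $\zeta/n$. For $f\in\Pc$, the method of types \cite[Thm.~11.2.1]{CT} gives
\begin{equation}\label{eq:types}
\Pr[n\,\KL(\hat f_n,f)\ge x]\le(n+1)^de^{-x}.
\end{equation}

\section{Lower Bounds}

\subsection{The Decomposition of the Decision Variance}

The decision variance splits along the cuts between consecutive means.

\begin{lemma}\label{lem:cut}
For every policy and every round $t$,
\[
\Var(\mu_{\pi_t})=\sum_j\delta_j^2\Pr[\pi_t\le j]\Pr[\pi_t>j]+2\sum_{j<j'}\delta_j\delta_{j'}\Pr[\pi_t\le j]\Pr[\pi_t>j'].
\]
\end{lemma}
\begin{proof}
Write $\mu_{\pi_t}=\mu_1+\sum_j\delta_j\I[\pi_t>j]$. For $j\le j'$, the covariance of $\I[\pi_t>j]$ and $\I[\pi_t>j']$ is $\Pr[\pi_t\le j]\Pr[\pi_t>j']$.
\end{proof}

We drop the second sum and bound each cut separately. Section~\ref{sec:pol} shows that a single schedule is optimal for all cuts and makes the second sum negligible.

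\subsection{The Bandit Setting}

Call a bandit policy \emph{efficient} if there is $a>0$ such that
\[
G_\pi(T)\le a\,(1+L/\Gamma)^a
\]
for all $T$ and all instances in $\Pc^K$ with a unique optimal action. The guarantees given in \cite{VBZ} for MV-LCB and CB-AE are of this form. A similar uniformity condition is used for the risk-neutral second-order lower bound in \cite{GMS}. The next lemma adapts the arguments of \cite{LR,GMS}.

\begin{lemma}\label{lem:count}
Let $\pi$ be efficient, and let regular instances $\F_T$ converge to a regular instance $\F_0$. For $k\ne k^*$,
\[
\E_{\F_T}[\tau_k]\ge L/I_k(\F_T)-O(\log L).
\]
If also $\E_{\F_T}[\tau_k]\le(1+o(1))L/I_k(\F_0)$, then $\tau_k/L\to1/I_k(\F_0)$ in probability under $\F_T$. The same holds along any subsequence of horizons.
\end{lemma}
\noindent\emph{Proof.} See Appendix B.

\begin{theorem}\label{thm:lb}
Let $\pi$ be efficient. For every set $\Ec$ of regular instances with positive measure,
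\[
\liminf_{T\to\infty}\ \sup_{\F\in\Ec}\left\{\frac{R_\pi(T)-C(\F)\log T}{\sqrt{\log T}}-D(\F)\right\}\ge0.
\]
Consequently, for almost every instance $\F$,
\[
\limsup_{T\to\infty}\frac{R_\pi(T)-C(\F)\log T}{\sqrt{\log T}}\ge D(\F).
\]
\end{theorem}

\begin{proof}
Moving the instance by order $1/\sqrt L$ changes the required number of plays by order $\sqrt L$. That many rounds must switch sides of a cut. The data are too few for any round to switch abruptly, and each gradual switch produces variance. We now make this precise.

Suppose the first claim fails. Then there are $\epsilon>0$ and an infinite sequence of horizons along which
\begin{equation}\label{eq:hyp}
R_\pi(T)\le C(\F)L+(D(\F)-\epsilon)\sqrt L\qquad\text{for all }\F\in\Ec.
\end{equation}
All limits in $T$ are taken along this sequence. Choose $\F_0\in\Ec$ such that each of its neighborhoods meets $\Ec$ in positive measure. The symbols $f_k,z_k,I_k,v_k,s_j,\delta_j,D$ refer to $\F_0$.

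\emph{Step 1: a grid inside $\Ec$.} For each cut $j$ define a direction $u_j=(u_{j,k})_{k\in[K]}$ by
\[
u_{j,k}(x)=-\frac{f_k(x)\,(z_k(x)-I_k)}{I_ks_j}\quad(k\in A_j),\qquad u_{j,k}=0\quad(k\notin A_j).
\]
Each $u_{j,k}$ sums to zero, and
\begin{equation}\label{eq:dir}
-\sum_{k\in A_j}\frac{\langle u_{j,k},z_k\rangle}{I_k^2}=s_j,\qquad \sum_{k\in A_j}\frac1{I_k}\sum_x\frac{u_{j,k}(x)^2}{f_k(x)}=1.
\end{equation}
Fix $\rho\in(0,1)$ and an integer $n\ge1$. Consider the grid of instances
\[
\F_T+\frac{\rho}{\sqrt L}\sum_{j}i_ju_j,\qquad (i_1,\dots,i_{K-1})\in\{0,\dots,n\}^{K-1}.
\]
The finitely many offsets tend to zero, and translation is continuous in $L^1$. Hence, for each neighborhood $U$ of $\F_0$ and all large $T$, some $\F_T\in\Ec\cap U$ has its whole grid in $\Ec$. Shrinking $U$ slowly, we may assume $\F_T\to\F_0$. For large $T$, all grid points have the same optimal action and the same ordering of means as $\F_0$. The distribution of action $k^*$ is constant across the grid.

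\emph{Step 2: the play counts.} Let $V_j=\sum_t\Pr[\pi_t\in A_j]\Pr[\pi_t\notin A_j]$. By \eqref{eq:dec}, \eqref{eq:hyp} and Lemmas~\ref{lem:cut} and~\ref{lem:count}, at every grid point $\F$ we have
\begin{equation}\label{eq:Vsmall}
\sum_j\delta_j^2V_j\le(D-\epsilon+o(1))\sqrt L.
\end{equation}
The same facts give, for large $T$ and all $j$ and $k\ne k^*$,
\begin{equation}\label{eq:B}
V_j\le B\sqrt L,\qquad |\E[\tau_k]-L/I_k(\F)|\le B\sqrt L.
\end{equation}
Here $B$ depends on $\F_0$ but not on $n$ or $\rho$.

Fix $j$ and a line of the grid in direction $u_j$. Let $P_0,\dots,P_n$ be the laws at its points, and put $p_t(i)=P_i[\pi_t\in A_j]$. By Lemma~\ref{lem:reg}(b) and \eqref{eq:dir}, the sum $\sum_{k\in A_j}L/I_k(\F)$ increases by $(n\rho s_j+o(1))\sqrt L$ along the line. Therefore
\begin{equation}\label{eq:move}
\sum_{t=1}^T\big(p_t(n)-p_t(0)\big)\ge(n\rho s_j-2KB-o(1))\sqrt L.
\end{equation}

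\emph{Step 3: no round switches abruptly.} Let $\rho'=\rho(1+\rho)$. We claim that for each fixed $y\in\mathbb R$ and all large $T$,
\begin{equation}\label{eq:np}
p_t(i)\le\Phi(y)\ \Longrightarrow\ p_t(i+1)\le\Phi(y+\rho')\qquad\text{for all }t\le T,\ i<n.
\end{equation}
Put $N_k=\lceil(1+\rho)L/I_k\rceil$ and $H=\{\tau_k\le N_k\text{ for all }k\in A_j\}$. By \eqref{eq:B} and Lemma~\ref{lem:count}, $P_i[H]\to1$ for each $i$. The event $H_t=H\cap\{\pi_t\in A_j\}$ is determined by the first $N_k$ entries of the streams $k\in A_j$, the other streams, and the policy's internal randomness.

Let $\Lambda$ be the log-likelihood ratio of $P_{i+1}$ to $P_i$ for these data. It is a sum of independent terms $\log(1+\rho u_{j,k}(X)/(\sqrt L\tilde f_k(X)))$, where $\tilde f_k\to f_k$ is the law of action $k$ under $P_i$. Each term is $O(L^{-1/2})$. A second-order expansion, the central limit theorem and \eqref{eq:dir} show that $\Lambda$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $P_i$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $P_{i+1}$, where $\sigma^2=\rho^2(1+\rho)$.

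Take $x=-\sigma^2/2-\sigma y$. The Neyman--Pearson inequality gives
\[
P_{i+1}[H_t]-e^xP_i[H_t]\le P_{i+1}[\Lambda>x]-e^xP_i[\Lambda>x]=\Phi(y+\sigma)-e^x\Phi(y)+o(1).
\]
The right side does not depend on $t$. Since $\sigma<\rho'$ and $P_{i+1}[H]\to1$, this proves \eqref{eq:np}.

\emph{Step 4: counting the switches.} Fix an integer $r\ge1$ and put $\beta=\Phi(-r\rho')$. Say that round $t$ \emph{switches} if $p_t(0)\le\beta$ and $p_t(n)>1-\beta$. If $p_t(0)>\beta$, then
\[
p_t(n)-p_t(0)\le p_t(0)(1-p_t(0))/\beta.
\]
If $p_t(n)\le1-\beta$, the same difference is at most $p_t(n)(1-p_t(n))/\beta$. By \eqref{eq:B} and \eqref{eq:move}, the number of rounds that switch is thus at least
\[
(n\rho s_j-2KB-2B/\beta-o(1))\sqrt L.
\]

Let $t$ be such a round and let $l\in\{-r,\dots,r-1\}$. By \eqref{eq:np}, the first $i$ with $p_t(i)>\Phi(l\rho')$ satisfies $p_t(i)\le\Phi((l+1)\rho')$. Different $l$ give different $i$, so
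\[
\sum_{i=0}^np_t(i)(1-p_t(i))\ge S:=2\sum_{l=1}^r\Phi(l\rho')\Phi(-l\rho').
\]
Summing over the rounds that switch bounds the average of $V_j$ on each line in direction $u_j$. The same bound then holds for its average over the grid. Averaging \eqref{eq:Vsmall} over the grid and letting $T\to\infty$ yields
\[
D-\epsilon\ge\sum_j\delta_j^2\,\frac{n\rho s_j-2KB-2B/\beta}{n+1}\,S.
\]
Let $n\to\infty$, then $r\to\infty$, then $\rho\to0$. Since $\rho S\to\kappa$, the right side tends to $D$, which is a contradiction.

For the second claim, consider for each integer $q\ge3$ the set of regular instances with $R_\pi(T)\le C(\F)L+(D(\F)-1/q)\sqrt L$ for all $T\ge q$. It is measurable because $R_\pi(T)$ is a polynomial in $\F$. It is null by the first claim, and so is the union over $q$.
\end{proof}

\subsection{The Full Information Setting}

Put $\Delta=1/(16(1+\lambda))$. For $\delta\in\{0,\Delta\}$ and $y\in[0,1/16]$, let $h_{\delta,y}$ place masses
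\[
(2w-\delta,\ 1-4w,\ 2w+\delta)\quad\text{on}\quad(0,\tfrac12,1),\qquad w=\tfrac18+\delta^2+\lambda\delta-y.
\]
This distribution has mean $\frac12+\delta$ and mean-variance $\frac18-\frac\lambda2-y$. Its masses are at least $(\frac1{16},\frac14,\frac1{16})$. With $J=192$, its Fisher information in $y$ is therefore at most $J$, and $\chi^2(h_{\delta,y}\|h_{\delta,y'})\le J(y-y')^2$.

We use instances with $f_1=h_{\Delta,y_1}$ and $f_k=h_{0,y_k}$ for $k\ge2$. Let $\F^0$ be the one with all $y_k=0$, in which all actions are tied.

\begin{theorem}\label{thm:fulllb}
There is $c>0$, depending only on $\lambda$, such that the following holds for all $K\ge2$, $\gamma_0\in(0,1/32]$, $T\ge T_0(K,\gamma_0,\lambda)$ and all full information policies $\pi$.
\begin{enumerate}
\item[(a)] Some instance with a unique optimal action and $\Gamma\le\gamma_0$ has $R_\pi(T)\ge c\sqrt{\log K}/\Gamma^2$.
\item[(b)] If $R_\pi(T)\le\sqrt T$ on $\F^0$, then some such instance has $R_\pi(T)\ge c\sqrt{\log(K/\Gamma)}/\Gamma^2$.
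\end{enumerate}
\end{theorem}

\begin{proof}
We choose $\gamma\in(0,\gamma_0)$ below. For $\theta\in[\gamma,\gamma_0]$, let $\F^1_\theta$ have $y_1=\theta$. For $k\ge2$, let $\F^k_\theta$ have $y_1=\gamma$ and $y_k=\gamma+\theta$. All other coordinates are zero. In $\F^k_\theta$, action $k$ is the unique optimal action and $\Gamma=\theta$. Let $B$ be the maximum of $\theta^2R_\pi(T)$ over these instances.

Let $q^1_t(\theta)=\Pr[\pi_t\ne1]$ under $\F^1_\theta$, and for $k\ge2$ let $q^k_t(\theta)=\Pr[\pi_t=1]$ under $\F^k_\theta$. By \eqref{eq:dec},
\begin{equation}\label{eq:path}
\theta\sum_tq^k_t(\theta)+\Delta^2\sum_tq^k_t(\theta)(1-q^k_t(\theta))\le B/\theta^2.
\end{equation}
Each $q=q^k_t$ satisfies $|q'|\le\sqrt{JTq(1-q)}\le\sqrt{JT}/2$ by the Cram\'er--Rao inequality. The function $\Psi(q)=3q^2-2q^3$ has derivative $6q(1-q)$ and satisfies $q^2\le\Psi(q)\le3q$. Hence
\[
\int_\gamma^{\gamma_0}q(1-q)\,d\theta\ge\frac{\Psi(q(\gamma))-\Psi(q(\gamma_0))}{3\sqrt{JT}}\ge\frac{q(\gamma)^2-3q(\gamma_0)}{3\sqrt{JT}}.
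\]

Give weight $1/2$ to $k=1$ and weight $1/(2K-2)$ to each other $k$. Let $\bar q$ be the average of $q^k_t(\gamma)$ over $t$ and, with these weights, over $k$. Integrate \eqref{eq:path} over $\theta$, and use it at $\gamma_0$ to get $\sum_tq_t^k(\gamma_0)\le B/\gamma_0^3$. With Jensen's inequality this gives
\[
\frac B\gamma\ge\frac{\Delta^2}{3\sqrt{JT}}\Big(T\bar q^2-\frac{3B}{\gamma_0^3}\Big).
\]
If $\bar q\ge1/8$, it follows that
\begin{equation}\label{eq:Bbig}
B\ge\tfrac1{384}\min\big\{\gamma_0^3T,\ \Delta^2\gamma\sqrt{T/J}\big\}.
\end{equation}

(a) Take $\gamma^2=\log K/(4JT)$. Under $\F^1_\gamma$, the likelihood ratios of $\F^2_\gamma,\dots,\F^K_\gamma$ are independent. Each has mean $1$ and variance at most $e^{4JT\gamma^2}-1=K-1$. Their average has variance at most $1$, so the uniform mixture of these laws is within total variation distance $1/2$ of the law under $\F^1_\gamma$. Thus $\bar q\ge1/4$, and \eqref{eq:Bbig} proves the claim for large $T$.

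(b) Take $\gamma^2=\log T/(20JT)$, and let $p_t=\Pr[\pi_t=1]$ under $\F^0$. The hypothesis gives $\sum_t\min\{p_t,1-p_t\}\le2\sqrt T/\Delta^2$. So in at least half of the rounds, one of the events $\{\pi_t=1\}$ and $\{\pi_t\ne1\}$ has probability at most $4/(\Delta^2\sqrt T)$ under $\F^0$.

The likelihood ratio of each $\F^k_\gamma$ to $\F^0$ has second moment at most $e^{5JT\gamma^2}=T^{1/4}$. By Cauchy--Schwarz, for large $T$ that event has probability at most $1/2$ under every $\F^k_\gamma$. In each such round, either $q^1_t(\gamma)\ge1/2$, or $q^k_t(\gamma)\ge1/2$ for all $k\ge2$. Hence $\bar q\ge1/8$, and \eqref{eq:Bbig} gives $B\ge c\sqrt{\log T}$. Finally, $K/\Gamma\le K/\gamma\le T$ for large $T$.
\end{proof}

\section{Risk-Averse Policies}\label{sec:pol}

We now give policies that match both lower bounds.

\subsection{The Bandit Setting}

Mean-Variance Ordered Elimination (MV-OE), given in Algorithm~\ref{alg:oe}, selects a leader and estimates its mean-variance accurately. It then tests the other actions one at a time. A test that runs long delays all later tests in its block. Because the actions are sorted, a short delay only replaces an action by one with an adjacent mean. The two blocks have fixed lengths, so delays on one side of the leader do not reach the other side.

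\begin{algorithm}[h]
\caption{MV-OE Policy. Each stage uses only its own observations. The policy stops at time $T$.}\label{alg:oe}
\begin{algorithmic}[1]
\State Set $n_0=\lceil L^{1/3}\rceil$, $M=\lceil L^3\rceil$ and $b=L+(d+1)\log(M+1)$.
\State \textbf{Stage 1.} Play each action $n_0$ times in a fixed order. Let $\hat k$ have the smallest sample mean-variance. Rank the actions by sample mean.
\State \textbf{Stage 2.} Play $\hat k$ for $M$ rounds. Set $\hat m=\MVbar_{\hat k}+L^{-3/4}$.
\State \textbf{Stage 3.} To \emph{test} $k$, play it until its first $n$ rewards satisfy $nI(\hat f_{k,n},\hat m)\ge b$, in which case $k$ is \emph{rejected}, or until $n=M$.
\State \quad In a block of $KM$ rounds, test the actions ranked below $\hat k$, lowest first. Fill the block with $\hat k$.
\State \quad In a second such block, test the actions ranked above $\hat k$, highest first. Fill the block with $\hat k$.
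\State \textbf{Stage 4.} If all $k\ne\hat k$ were rejected, play $\hat k$ until time $T$. Otherwise play each action once and then always minimize $\MVbar_k-\zeta\sqrt{L/n_k}$, where $n_k$ counts the plays of $k$ in this stage.
\end{algorithmic}
\end{algorithm}

The fallback rule in Stage 4 is a fixed-horizon form of the confidence-bound policy of \cite{SLM,VZ,VBZ}.

\begin{theorem}\label{thm:ub}
MV-OE is efficient. At every regular instance $\F$,
\[
G_\pi(T)=C(\F)\log T+o(\sqrt{\log T}),\qquad V_\pi(T)=(D(\F)+o(1))\sqrt{\log T}.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix C.

\subsection{The Full Information Setting}

Mean-Variance Sliding Tolerance (MV-ST), given in Algorithm~\ref{alg:st}, plays the action with the largest sample mean among those that appear nearly optimal. Its tolerance grows linearly during each epoch. An estimation error therefore shifts the times at which the choice changes, and leaves the chosen mean nearly unchanged in most rounds. The policy does not use $T$.

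\begin{algorithm}[h]
\caption{MV-ST Policy with parameters $(\ell_n)$.}\label{alg:st}
\begin{algorithmic}[1]
\State Play action $1$ in round $1$.
\For{$n=1,2,4,\dots$}
\State Compute $\bar\mu_k$ and $\MVbar_k$ from the first $n$ rounds. Set $\varepsilon_n=4\zeta\sqrt{\ell_n/n}$.
\For{$i=1,\dots,n$}
\State Call $k$ a \emph{candidate} if $\MVbar_k\le\min_{k'}\MVbar_{k'}+(1+i/n)\varepsilon_n$.
\State In round $n+i$, play a candidate with the largest $\bar\mu_k$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fullub}
There is $c$, depending only on $\lambda$, such that MV-ST satisfies the following for all $T$ and all reward distributions on $[0,1]$.
\begin{enumerate}
\item[(a)] With $\ell_n=\log K$, if the optimal action is unique,
\[
R_\pi(T)\le c\left(\frac{\log K}{\Gamma}+\frac{\Delta_{\max}^2\sqrt{\log K}}{\Gamma^2}\right).
\]
\item[(b)] With $\ell_n=\log(Kn)$, if there are $K^*$ optimal actions,
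\[
R_\pi(T)\le c\left(\frac{\log(K/\Gamma)}{\Gamma}+\frac{\Delta_{\max}^2\sqrt{\log(K/\Gamma)}}{\Gamma^2}+K^*\right).
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix D.

\medskip
For fixed $K$ and $\Delta_{\max}>0$, the second term of each bound dominates as $\Gamma\to0$. Since $\gamma_0$ in Theorem~\ref{thm:fulllb} can be arbitrarily small, both square-root factors are optimal up to constants depending on $\lambda$.

\section{A Numerical Example}

Let the actions be Bernoulli with distinct parameters $p_k\in(0,1)$, and let $\lambda=1$. Then $m_k=-p_k^2$ and $g_k=f_{k^*}$, so the instance is regular. Here $I_k$ is the binary divergence of $p_k$ from $p_{k^*}$, and
\[
v_k=p_k(1-p_k)\log^2\frac{p_{k^*}(1-p_k)}{p_k(1-p_{k^*})}.
\]
For $p=(\frac14,\frac12,\frac34)$ we get $v_1/I_1^3\approx5.46$ and $v_2/I_2^3\approx101.4$. This gives $C\approx3.08$ and $D\approx0.45$.

Suppose the same two tests were run in separate blocks, each filled with the leader. The calculation in Appendix C would then give the coefficient $\kappa\sum_{k\ne k^*}(\mu_k-\mu_{k^*})^2(v_k/I_k^3)^{1/2}\approx0.68$. Scheduling alone thus reduces the decision variance by about a third.

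\section{Conclusion}

The distribution-dependent cost of decision variance scales as $\sqrt{\log T}$ under bandit feedback, with the exact constant in \eqref{eq:main}. Under full information with small gaps, it scales as $\sqrt{\log K}/\Gamma^2$. The bandit result is proved for finitely supported rewards, and its lower bound allows a null set of exceptional instances. That lower bound also covers policies that do not know $T$, but MV-OE uses the horizon. We do not know whether $D$ can be attained without it.

\section*{Appendix A}
\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The map $g\mapsto\MV(g)$ is a linear function minus the square of the mean, so it is concave. For $\eta>0$ and $g^\eta=g+\eta(g-f)$, concavity gives
\begin{equation}\label{eq:extra}
\MV(g^\eta)\le\MV(g)-\eta\,(\MV(f)-\MV(g)).
\end{equation}

(a) Applying \eqref{eq:extra} to $h$ and $f_0$ produces $h'\in\Pc$ with $\MV(h')<m_0$. Hence $I(f,m)\le\log(1/\min_xh'(x))$ near $(f_0,m_0)$. For each $x$ we have $\KL(f,g)\ge f(x)\log(1/g(x))-\log d$, so the minimizers are uniformly bounded below. Also $\MV(f)-\MV(g)\ge\MV(f)-m\ge c_0$ near $(f_0,m_0)$, for some $c_0>0$. Take $g'=g^\eta$ with $\eta=\epsilon/c_0$.

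(b) By (a), $I$ is Lipschitz in $m$ near $(f_0,m_0)$. If $g$ and $\tilde g$ are minimizers at $(f,m)$ and $(f',m)$, then
\begin{equation}\label{eq:sand}
\KL(f',\tilde g)-\KL(f,\tilde g)\le I(f',m)-I(f,m)\le\KL(f',g)-\KL(f,g).
\end{equation}
All these distributions lie in a compact subset of $\Pc$, so $I$ is locally Lipschitz in $f$ too. Every limit point of minimizers as $(f,m)\to(f_0,m_0)$ is therefore a minimizer at $(f_0,m_0)$, and so equals $g_0$. By the mean value theorem, both outer terms of \eqref{eq:sand} equal $\langle f'-f,\log(f_0/g_0)\rangle+o(\|f'-f\|)$.

For the last claim, ties in means or in mean-variances lie in zero sets of nonzero polynomials. Now fix $m=\MV(h)$ with $h\in\Pc$. The function
\[
f\mapsto I(f,m)-\sum_xf(x)\log f(x)=\min_{\MV(g)\le m}\langle f,-\log g\rangle
\]
is finite and concave on $\Pc$, hence differentiable almost everywhere. Each minimizer $g$ gives the supergradient $-\log g$, modulo constant vectors. At a point of differentiability, any two minimizers are thus proportional and hence equal. Fubini's theorem completes the proof.
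\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $f$ be the law of action $k$ in $\F_T$. Apply Lemma~\ref{lem:reg}(a) with $\epsilon=1/L$, and let $\F'_T$ be $\F_T$ with $f$ replaced by the resulting $g'$. Then $\KL(f,g')=I_k(\F_T)+O(1/L)$. In $\F_T'$, action $k$ is optimal and all other gaps are at least $1/L$.

Write $P$ and $P'$ for the two laws, and let $H=\{\tau_k\le T/2\}$. Efficiency and Markov's inequality show that $P[H^c]$ and $P'[H]$ are at most $L^{O(1)}/T$. The chain rule and the data processing inequality give
\[
\E[\tau_k]\,\KL(f,g')\ge P[H]\log\frac1{P'[H]}-\log2\ge L-O(\log L).
\]
This proves the first claim.

Let $\Lambda_n$ be the sum of $\log(f/g')$ over the first $n$ rewards of action $k$, and fix $\eta\in(0,1/2)$. A change of measure gives
\[
P[\Lambda_{\tau_k}\le(1-\eta)L]\le P[H^c]+T^{1-\eta}P'[H]\to0.
\]
The steps of $\Lambda_n$ are uniformly bounded, and their mean tends to $I_k=I_k(\F_0)$. By Kolmogorov's maximal inequality, with probability tending to one, $\Lambda_n\le(1-\eta)L$ for all $n\le(1-2\eta)L/I_k$. Hence $P[\tau_k\le(1-2\eta)L/I_k]\to0$.

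Since $\eta$ is arbitrary, $\E[(1/I_k-\tau_k/L)_+]\to0$. The assumed upper bound on $\E[\tau_k]$ then gives $\E|\tau_k/L-1/I_k|\to0$.
\end{proof}

\section*{Appendix C}
\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Give each action an independent reward stream for each stage. Let $\hat f_{k,n}$ refer to the Stage 3 stream. Assume that $k^*$ is unique, and let $N=T-\tau_{k^*}$.

\emph{Step 1: efficiency.} Let $W$ be the union of the following events:
\begin{enumerate}
\item[(i)] $\hat m<m_{\hat k}$;
\item[(ii)] $n\KL(\hat f_{k^*,n},f_{k^*})\ge b$ for some $n\le M$;
\item[(iii)] for some $k$ and $n\le T$, the first $n$ entries of the Stage 4 stream give $|\MVbar_k-m_k|\ge\zeta\sqrt{L/n}$.
\end{enumerate}
By \eqref{eq:hoef} and \eqref{eq:types}, their probabilities are at most $4\exp(-2L^{3/2}/\zeta^2)$, $1/T$ and $4K/T$. Thus $\Pr[W]=O(1/T)$, uniformly over instances.

Outside $W$ we have $\hat m\ge m_*$. Hence $I(\hat f_{k^*,n},\hat m)\le\KL(\hat f_{k^*,n},f_{k^*})$, and $k^*$ is not rejected. Stage 4 then either commits to $k^*$ or uses the fallback rule. After its first play, that rule chooses a suboptimal $k$ only while $\Gamma_k\le2\zeta\sqrt{L/n_k}$. So outside $W$,
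\[
N\le Q:=Kn_0+(2K+1)M+K(1+4\zeta^2L/\Gamma^2).
\]
Therefore $G_\pi(T)\le\zeta(Q+O(1))$, and the policy is efficient.

\emph{Step 2: the lengths of the tests.} Fix a regular instance. From here on, constants may depend on it. Put
\[
\xi=\frac1{\sqrt L}\max_{k\ne k^*}\ \max_{n\le2L/I_k}n\|\hat f_{k,n}-f_k\|.
\]
By Hoeffding's maximal inequality, $\xi$ has sub-Gaussian tails, uniformly in $T$. Let $\Gc$ be the event that Stage 1 finds $k^*$ and the true ranking, that $0\le\hat m-m_*\le2L^{-3/4}$, and that $\xi\le L^{1/4}$. Then $\Pr[\Gc^c]\le\exp(-\Omega(L^{1/3}))$. Consequently
\begin{equation}\label{eq:off}
\E[(N+Q)\I[\Gc^c]]\le2Q\Pr[\Gc^c]+T\Pr[W]=O(1).
\end{equation}

Let $B_0=\log(1/\min_xf_{k^*}(x))$, and note that $I_k\le\KL(f_k,f_{k^*})<B_0$. On $\Gc$ we have $I(\cdot,\hat m)\le B_0$, so no test ends before $n=L/B_0$. For $L/B_0\le n\le2L/I_k$ we have $\|\hat f_{k,n}-f_k\|\le B_0L^{-1/4}$ on $\Gc$. Lemma~\ref{lem:reg}(b) then gives
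\begin{equation}\label{eq:lin}
\big|nI(\hat f_{k,n},\hat m)-nI_k-Z_{k,n}\big|\le\omega_T(1+\xi)\sqrt L,
\end{equation}
where $\omega_T\to0$ is deterministic and $Z_{k,n}=n\langle\hat f_{k,n}-f_k,z_k\rangle$. The processes $Z_{k,\cdot}$ are independent centered random walks with step variances $v_k$. In this range, $|Z_{k,n}|=O(\xi\sqrt L)$.

Recall that $b=L+O(\log L)$. For large $T$, it follows that on $\Gc$ each $k\ne k^*$ is rejected after $S_k$ plays, where
\begin{equation}\label{eq:S}
|S_k-L/I_k|=O((1+\xi)\sqrt L).
\end{equation}
Define $S_k=\lfloor L/I_k\rfloor$ outside $\Gc$. Applying \eqref{eq:lin} at $n=S_k-1$ and $n=S_k$ gives $I_kS_k=L-Z_{k,S_k}+o_P(\sqrt L)$. By \eqref{eq:S} and Kolmogorov's inequality, $Z_{k,S_k}-Z_{k,\lfloor L/I_k\rfloor}=o_P(\sqrt L)$. The central limit theorem now yields
\begin{equation}\label{eq:clt}
\left(\frac{S_k-L/I_k}{\sqrt L}\right)_{k\ne k^*}\ \Longrightarrow\ \bigotimes_{k\ne k^*}\mathcal N(0,v_k/I_k^3).
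\end{equation}
The left side has bounded second moments by \eqref{eq:S}. Hence expectations of Lipschitz functions converge as well.

\emph{Step 3: the regret.} Let $\tilde\pi_t$ be the action sequence obtained by using the true leader and ranking, the test lengths $S_k$, and action $k^*$ throughout Stage 4. It equals $\pi_t$ on $\Gc$. Outside $\Gc$ the two sequences differ in at most $N+Q$ rounds. By \eqref{eq:off}, replacing $\pi$ by $\tilde\pi$ changes each term of \eqref{eq:dec} by $O(1)$. Therefore
\[
G_\pi(T)=\sum_{k\ne k^*}\Gamma_k(n_0+\E[S_k])+O(1)=CL+o(\sqrt L).
\]

The sequence $\tilde\pi$ is deterministic outside the two blocks of Stage 3. In the first block $\tilde\pi_t\le k^*$, so only cuts $j<k^*$ contribute to Lemma~\ref{lem:cut}. Put $U_j=\sum_{k\in A_j}S_k$. In the $i$-th round of this block, $\tilde\pi_t\le j$ if and only if $i\le U_j$. Let $U'$ be an independent copy of $U$. For $j\le j'<k^*$,
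\[
\sum_{t\in\text{block}}\Pr[\tilde\pi_t\le j]\Pr[\tilde\pi_t>j']=\sum_i\Pr[U'_{j'}<i\le U_j]=\E[(U_j-U'_{j'})_+].
\]
For $j=j'$, \eqref{eq:clt} shows that this is $(\kappa s_j+o(1))\sqrt L$, since the positive part of $\mathcal N(0,2s_j^2)$ has mean $\kappa s_j$. For $j<j'$, the variable $U_j-U'_{j'}$ has mean $-\Omega(L)$ and variance $O(L)$. Its positive part therefore has mean $O(1)$.

By Lemma~\ref{lem:cut}, the first block contributes $(\kappa\sum_{j<k^*}\delta_j^2s_j+o(1))\sqrt L$. By symmetry, the second block contributes the terms with $j\ge k^*$. Their sum is $(D+o(1))\sqrt L$.
\end{proof}

\section*{Appendix D}
\begin{proof}[Proof of Theorem~\ref{thm:fullub}]
Below, $c$ denotes constants depending only on $\lambda$. Let $\ell=\log K$ in case (a) and $\ell=\log(K/\Gamma)$ in case (b). Each round contributes a nonnegative amount to \eqref{eq:dec}, so it suffices to bound the sum over all epochs. Round $1$ costs at most $\zeta$.

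Since $\ell_{2n}\le2\ell_n$, the tolerance $\varepsilon_n$ is nonincreasing over the epochs. Call epoch $n$ \emph{early} if $4\varepsilon_n>\Gamma$, and \emph{late} otherwise. An early epoch has $n<256\zeta^2\ell_n/\Gamma^2$, which implies $\ell_n\le c\ell$ and $n\le c\ell/\Gamma^2$. In epoch $n$ put
\[
\eta=\max_k\max\{|\bar\mu_k-\mu_k|,\ |\MVbar_k-m_k|/\zeta\}.
\]
By \eqref{eq:hoef}, $\Pr[\eta\ge x]\le4Ke^{-2nx^2}$, and so $\E[\eta]\le c\sqrt{\log K/n}$. Every candidate $k$ satisfies
\begin{equation}\label{eq:cand}
\Gamma_k\le2\varepsilon_n+2\zeta\eta.
\end{equation}

\emph{Early epochs.} By \eqref{eq:cand}, epoch $n$ adds at most $c\sqrt{n\ell_n}$ to $G_\pi$. Let $Y_i$ be the largest true mean of a candidate in round $n+i$. Then $|\mu_{\pi_{n+i}}-Y_i|\le\min\{1,2\eta\}$, which gives
\[
\Var(\mu_{\pi_{n+i}})\le2\Var(Y_i)+4\E[\eta].
\]
For $x\in[\min_k\mu_k,\max_k\mu_k)$ define
\[
W_x=\min_{k:\mu_k>x}\MVbar_k-\min_k\MVbar_k.
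\]
Then $Y_i>x$ if and only if $W_x\le(1+i/n)\varepsilon_n$. Replacing the reward vector of one round changes $W_x$ by at most $2\zeta/n$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} gives $\Var(W_x)\le2\zeta^2/n$, a bound that does not involve $K$.

Let primes denote an independent copy. We have $\E|W_x-W_x'|\le2\zeta/\sqrt n$. The indicators $\I[Y_i>x]$ and $\I[Y'_i>x]$ differ for at most $1+n|W_x-W'_x|/\varepsilon_n$ values of $i$. Integrating over $x$,
\[
2\sum_{i=1}^n\Var(Y_i)\le\Delta_{\max}\sum_{i=1}^n\E|Y_i-Y_i'|\le\Delta_{\max}^2\Big(1+\frac n{2\sqrt{\ell_n}}\Big).
\]
The regret of the epoch is thus at most $c\sqrt{n\ell_n}+\Delta_{\max}^2n/\sqrt{\ell_n}$. Both terms grow by a factor of at least $\sqrt2$ from one epoch to the next. Their sum over the early epochs is therefore at most a constant times their value in the last early epoch. This is at most $c(\ell/\Gamma+\Delta_{\max}^2\sqrt\ell/\Gamma^2)$.

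\emph{Late epochs.} Here $n\Gamma^2\ge256\zeta^2\log K$. For $x\ge\Gamma$ and a round $t$ of epoch $n$, \eqref{eq:cand} gives
\[
\Pr[\Gamma_{\pi_t}\ge x]\le\Pr[\eta\ge x/(4\zeta)]\le4\exp(-nx^2/(16\zeta^2)).
\]
The sum of $ne^{-an}$ over powers of two is at most $2/a$ for every $a>0$. Hence these probabilities sum to at most $c/x^2$ over all late rounds. The late contribution to $G_\pi$ is thus at most
\[
\Gamma\cdot\frac c{\Gamma^2}+\int_\Gamma^\infty\frac c{x^2}\,dx=\frac{2c}\Gamma.
\]
In case (a), $\Var(\mu_{\pi_t})\le\Delta_{\max}^2\Pr[\Gamma_{\pi_t}\ge\Gamma]$. This sums to at most $c\Delta_{\max}^2/\Gamma^2$, which completes the proof of (a).

In case (b), let $k^+$ be an optimal action with the largest mean, and put $a_k=\mu_{k^+}-\mu_k$. Action $k^+$ is a candidate unless $2\zeta\eta>\varepsilon_n$, an event of probability at most $4K(Kn)^{-8}$. When $k^+$ is a candidate, another optimal action $k$ is chosen only if $\bar\mu_k\ge\bar\mu_{k^+}$. By Hoeffding's inequality,
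\[
\Var(\mu_{\pi_t})\le\E[(\mu_{\pi_t}-\mu_{k^+})^2]\le\Delta_{\max}^2\Pr[\Gamma_{\pi_t}\ge\Gamma]+4K(Kn)^{-8}+\sum_{k:\Gamma_k=0}a_k^2e^{-na_k^2/2}.
\]
Over the late rounds, the three terms sum to at most $c\Delta_{\max}^2/\Gamma^2$, $c$ and $4K^*$, respectively. This proves (b).
\end{proof}

\end{document}
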